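# Maximizing the Number of t-Close Classes: An Additive Approximation for Two Numerical Sensitive Attributes and Polynomial Inapproximability for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanitizing a table by the t-closeness principle requires partitioning its rows into classes in which every sensitive attribute is distributed nearly as in the whole table. We study the problem of forming as many classes as possible when each numerical attribute has its own privacy budget. Let the table have $N$ rows and $z$ distinct combinations of sensitive values. For two attributes, we give a randomized polynomial-time method that always respects both budgets and, with high probability, misses the optimum by at most $z$ classes. If domains may contain unused values, this error is optimal up to a constant factor unless NP ⊆ BPP. For three attributes, we prove that approximating the optimum within a factor $N^{1/7}$ is NP-hard. A gap polynomial in $z$ persists when the rows far outnumber the distinct combinations and the budgets may be exceeded by any constant factor. The hard three-attribute instances have zero or inverse-polynomial budgets.

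**Keywords.** Data Privacy, t-Closeness, Approximation Algorithms, Hardness of Approximation

## 1 Introduction

Hospitals, businesses and statistical offices routinely release tables that describe individuals. Deleting names does not protect those individuals, because *quasi identifiers* such as age and place of residence can link a person to a row, and hence to *sensitive attributes* such as salary or blood pressure. The usual remedy is to group the rows into *equivalence classes* and publish a common quasi identifier for each class.

Membership of a class can itself be revealing. The t-closeness principle of Li et al. [11] therefore requires the distribution of a sensitive attribute in every class to lie within earth mover's distance $t$ of its distribution in the table. One class containing all rows meets this requirement, but destroys the quasi identifiers. A data owner wants many small classes, and average class size is a standard measure of utility, already used in [11].

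Bagai et al. [1] posed this task for several numerical attributes, each with its own budget: find a partition that meets all budgets and has the largest number of classes. We ask how well the task can be performed in polynomial time. The answer changes sharply between two attributes and three.

### 1.1 Related Work

For one sensitive attribute, Cao et al. [5] and Soria-Comas et al. [19] form classes by drawing rows from buckets of similar values. Fang et al. [7] and Wang et al. [20] treat several attributes under a common budget.

The method of Bagai et al. [1] allows separate budgets. It cuts the joint domain into rectangular fragments, and the number of classes it produces is the greatest common divisor of their populations. It is developed for two attributes and then extended to any number. Its output is not compared with the optimum, and Section 2.2 shows that it can return one class when $N/2$ are possible.

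Liang and Yuan [12] proved NP-hardness of t-closeness anonymization, and gave exponential-time and fixed-parameter algorithms. Their objective is the number of suppressed quasi identifier entries, so their results do not determine the approximability of the number of classes.

A difference between two and three orderings is familiar in discrepancy theory. Two orderings can be balanced with bounded error [10], whereas three cannot [14]. Those results concern the worst possible input. Ours compare an algorithm with the optimum for the given input.

### 1.2 Our Contribution and Paper Organization

Let OPT be the largest possible number of classes, and $z$ the number of distinct combinations of sensitive values. We prove the following.

1. For two attributes, a partition that meets both budgets and has at least $\mathrm{OPT}-z$ classes can be found in randomized polynomial time (Theorem 10).
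2. For some constant $\gamma_0>0$, guaranteeing $\mathrm{OPT}-\gamma_0z$ classes for two attributes is NP-hard, when domains may contain unused values (Theorem 13).
3. For two attributes, relaxing the budgets removes the dependence on $z$. A factor 8 yields $\mathrm{OPT}/2$ classes on every table (Theorem 11). A factor $1+\varepsilon$ yields $(1-\varepsilon)\mathrm{OPT}$ classes if the budgets are positive and $N\ge250/(\varepsilon t_{\min})^3$ (Corollary 12).
4. For three attributes and small budgets, the problem is NP-hard to approximate within a polynomial factor. None of the guarantees in items 1 and 3 extends to three attributes unless NP ⊆ BPP (Theorem 18 and Corollary 19).

These results concern the number of classes. We make no claim about loss measures that depend on the quasi identifier values.

Our method combines the configuration rounding of Gilmore and Gomory [9], an averaging argument of Blackwell [4], and exact matching [13]. The link to t-closeness is that a class meeting two budgets can be described by a single perfect matching.

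Our three-attribute reduction encodes integer programs by marginals, following De Loera and Onn [6]. It constrains power sums of Reed–Solomon symbols, an idea adapted from the polynomial-factor hardness proof for the closest vector problem announced in [15]; see also Bennett and Peikert [3]. Here we additionally need a table that can be written down without knowing a solution, yet splits completely into solutions when one exists. We prove everything this reduction requires.

Section 2 fixes notation and states the known results we use. Section 3 treats two attributes, Section 4 treats three or more, and Section 5 concludes.

## 2 Mathematical Preliminaries

### 2.1 Multiplicity Arrays and Equivalence Classes

The table has $N$ rows and $d$ sensitive attributes. We identify the ordered domain of attribute $a$ with $\{1,\dots,m_a\}$, where $m_a\ge2$, and put $m=\max_a m_a$. The input lists all rows and all domain values. A domain value need not occur in the table.

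As in [1], the *multiplicity array* $\mathcal M$ records how many rows have each combination of sensitive values. It has $z$ nonzero cells. An *equivalence class* is a nonzero integer array $\mathcal E$ with $0\le\mathcal E\le\mathcal M$, and a *partition* is a list of classes with sum $\mathcal M$. We also regard classes as sets of rows.

For a real array $\mathcal A$, let $|\mathcal A|$ be the sum of its entries, and let $\mathcal A_a(i)$ be the sum of the entries whose $a$-th index is at most $i$.

### 2.2 The t-Closeness Principle

Define the *imbalance* of $\mathcal A$ in attribute $a$ by
$$I_a(\mathcal A)=\sum_{i=1}^{m_a-1}\Big|\,N\mathcal A_a(i)-|\mathcal A|\,\mathcal M_a(i)\Big|.$$
With ground distance $|i-j|/(m_a-1)$, the earth mover's distance between the distributions of attribute $a$ in a class $\mathcal E$ and in the table is
$$\delta_a(\mathcal E)=\frac{I_a(\mathcal E)}{(m_a-1)N|\mathcal E|}.$$

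**Definition 1 (t-Closeness).** Let $t=(t_1,\dots,t_d)$ be nonnegative rational budgets. A nonnegative real array $\mathcal A$ is *$t$-close* if
$$I_a(\mathcal A)\le t_a(m_a-1)N|\mathcal A|\qquad\text{for every }a.$$
A partition is $t$-close if all its classes are. We write $\mathrm{OPT}(t)$ for the largest number of classes in such a partition. A single number in place of $t$ denotes a common budget.

Each $I_a$ is a seminorm that vanishes at $\mathcal M$. The following properties are immediate.

**Proposition 2.**

1. *A nonnegative linear combination of $t$-close arrays is $t$-close.*
2. *For every real array, $I_a(\mathcal M-\mathcal A)=I_a(\mathcal A)\le mN\|\mathcal A\|_1$.*
3. *The imbalance of an integer array is an integer.*

As an example, let
$$\mathcal M=\begin{pmatrix}n+1&n\\ n&n+1\end{pmatrix},\qquad n\ge1.$$
Pairing rows from opposite cells gives $N/2$ classes with zero imbalance. For budgets below $1/6$, the method of [1] must make every cell a separate fragment. Since $\gcd(n,n+1)=1$, it returns one class.

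### 2.3 Results from the Literature

**Theorem 3 (Exact Matching [13, 16]).** *Given a bipartite graph with nonnegative integer weights in unary and an integer $W$, a randomized polynomial-time algorithm finds a perfect matching of weight exactly $W$, if one exists, with probability at least $1/2$.*

**Theorem 4 (Two Chains [2, 18]).** *Let $\mathcal P\subseteq[0,1]^N$ be defined by integer lower and upper bounds on the coordinate sums over the sets in two chains. For every integer $c\ge1$, the polytope $c\mathcal P\cap[0,1]^N$ has integer vertices. Every integer point of $c\mathcal P$ is a sum of $c$ integer points of $\mathcal P$, which can be found in time polynomial in $c$ and the input size.*

This is the total unimodularity of two laminar families, combined with the Baum–Trotter decomposition theorem.

**Theorem 5 (Petrank [17]).** *There are constants $B$ and $\gamma>0$ for which the following is NP-hard. Given a three-dimensional matching instance with $n$ elements in each part, each lying in between $1$ and $B$ triples, distinguish whether it has a perfect matching or every matching has at most $(1-\gamma)n$ triples.*

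## 3 Our Method

Throughout this section $d=2$. We first show how to find a cheapest $t$-close class when rows have prices. We then adjust the prices until the classes found represent the whole table.

### 3.1 Class Search

Fix a class size $s$. We cut the distribution of attribute $a$ into $s$ consecutive *slots* of equal mass. Put $[y]=\min\{N,\max\{0,y\}\}$. If row $r$ has value $r_a$, define the cost of placing it in slot $j$ as
$$w_a(j,r)=\sum_{i=1}^{m_a-1}\Big|\,N\cdot\mathbf 1_{r_a\le i}-\big[s\mathcal M_a(i)-(j-1)N\big]\Big|.$$

**Lemma 6.** *Let $\mathcal E$ have $s$ rows. The least total cost of a bijection between its rows and the slots of attribute $a$ is $I_a(\mathcal E)$.*

*Proof.* Fix $i$ and a bijection. The $s$ expressions inside the absolute values add up to $N\mathcal E_a(i)-s\mathcal M_a(i)$. By the triangle inequality, the total cost is at least $I_a(\mathcal E)$.

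If the rows are assigned in increasing order of value, the $j$-th expression is
$$\big[N\mathcal E_a(i)-(j-1)N\big]-\big[s\mathcal M_a(i)-(j-1)N\big].$$
Since $[\cdot]$ is nondecreasing, these expressions are all nonnegative or all nonpositive. Equality follows. □

**Proposition 7.** *Given integer row prices $\pi(r)\in[-T,T]$, a cheapest $t$-close class of size $s$ can be found, if one exists, with probability at least $1-2^{-\kappa}$. The time is polynomial in the input size, $T$ and $\kappa$.*

*Proof.* Make two copies $r',r''$ of each row. One side of a bipartite graph consists of the slots of attribute 1 and the vertices $r''$. The other consists of the vertices $r'$ and the slots of attribute 2. Edges carry triples of weights:

- slot $j$ of attribute 1 is joined to $r'$ with weight $(w_1(j,r),\,0,\,\pi(r)+T)$;
- $r''$ is joined to slot $j$ of attribute 2 with weight $(0,\,w_2(j,r),\,0)$;
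- $r'$ is joined to $r''$ with weight $(0,0,0)$.

A perfect matching selects the $s$ rows whose edge $r'r''$ it omits, and assigns them bijectively to each set of slots. Every selection and pair of bijections arises in this way. By Lemma 6, a selection is $t$-close exactly when it arises from a matching whose total weight $(W_1,W_2,W_3)$ satisfies
$$W_a\le t_a(m_a-1)Ns\qquad(a=1,2).$$
Its price is $W_3-sT$.

All totals are polynomially bounded. Encode triples as integers in a base exceeding every possible total, apply Theorem 3 to each admissible triple, and keep a matching with the least $W_3$. Repeating each call $\kappa$ times gives the stated probability. □

### 3.2 Generating Equivalence Classes

Let $\mathcal S\subseteq\{1,\dots,N\}$ be a set of permitted sizes, and let $c\le N$ be a target number of classes. Restricting arrays to the nonzero cells of $\mathcal M$, define vectors in $\mathbb R^{z+1}$ by
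$$v(\mathcal E)=\frac{(\mathcal E,1)}{|\mathcal E|},\qquad v^*=\frac{(\mathcal M,c)}{N}.$$
Put $T=24m^2z^2N^6$.

**BUILD-PARTITION**$(c,\mathcal S)$

1. Set $u\leftarrow0$.
2. For $j=1,\dots,T$:
   - round each coordinate of $u$ to a nearest integer, obtaining $\bar u$;
   - find a $t$-close class $\mathcal E_j$ with size in $\mathcal S$ that minimizes $\langle\bar u,v(\mathcal E_j)\rangle$;
   - set $u\leftarrow u+v(\mathcal E_j)-v^*$.
3. Set $\mathcal B\leftarrow\frac NT\sum_j\mathcal E_j/|\mathcal E_j|$ and $\mathcal A\leftarrow(1-\frac1{2N})\mathcal B$.
4. Find a vertex $x$ of $\{x\ge0:\sum_jx_j\mathcal E_j=\mathcal A\}$ that maximizes $\sum_jx_j$.
5. Return $\lfloor x_j\rfloor$ copies of each $\mathcal E_j$, and the remainder $\mathcal R=\mathcal M-\sum_j\lfloor x_j\rfloor\mathcal E_j$ if it is nonzero.

For a fixed size, the minimization in Step 2 is that of Proposition 7, each row being priced by the coordinate of $\bar u$ at its cell. A coordinate of $u$ changes by at most 1 per iteration, so prices lie in $[-T,T]$. The procedure therefore takes polynomial time.

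In the next two statements, assume that all searches succeed and that some $t$-close partition has exactly $c$ classes, all with sizes in $\mathcal S$.

**Lemma 8.** *Let $\zeta=1/(2mzN^2)$. Every entry of $\mathcal B-\mathcal M$ has absolute value at most $\zeta$, and*
$$\frac NT\sum_j\frac1{|\mathcal E_j|}\ge c-\zeta.$$

*Proof.* Summing over the assumed partition gives $v^*=\sum_{\mathcal E}(|\mathcal E|/N)\,v(\mathcal E)$. This is a convex combination, so the class chosen in Step 2 satisfies $\langle\bar u,v(\mathcal E_j)-v^*\rangle\le0$.

Both $\|v(\mathcal E_j)-v^*\|_1$ and $\|v(\mathcal E_j)-v^*\|_2^2$ are at most 3. Hence $\langle u,v(\mathcal E_j)-v^*\rangle\le3/2$, and each iteration increases $\|u\|_2^2$ by at most 6. At the end,
$$\Big\|\frac NT\sum_jv(\mathcal E_j)-(\mathcal M,c)\Big\|_2=\frac NT\|u\|_2\le N\sqrt{6/T}=\zeta.\qquad\square$$

**Proposition 9.** *BUILD-PARTITION returns a $t$-close partition. It consists of at least $c-z$ classes with sizes in $\mathcal S$, and a possibly empty remainder of at most $z\max\mathcal S$ rows.*

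*Proof.* Nonzero entries of $\mathcal M$ are at least 1, and $\zeta\le1/(2N)$. Thus Lemma 8 gives $\mathcal A\le\mathcal M$. Also $|\mathcal M-\mathcal A|=1/2$.

We claim that $\mathcal M-\mathcal A$ is $t$-close. Fix an attribute $a$. If $t_a(m_a-1)N^2<1$, each $I_a(\mathcal E_j)$ is an integer smaller than 1, so $I_a(\mathcal M-\mathcal A)=I_a(\mathcal A)=0$. Otherwise, Proposition 2 gives
$$I_a(\mathcal M-\mathcal A)\le I_a(\mathcal B)=I_a(\mathcal M-\mathcal B)\le mNz\zeta=\frac1{2N}\le\frac{t_a(m_a-1)N}{2}.$$
This proves the claim.

The remainder is an integer array, and
$$\mathcal R=(\mathcal M-\mathcal A)+\sum_j(x_j-\lfloor x_j\rfloor)\mathcal E_j.$$
It is therefore nonnegative and $t$-close.

The program in Step 4 is bounded. It has the feasible point with coordinates $(N-\frac12)/(T|\mathcal E_j|)$, whose value is at least $(1-\frac1{2N})(c-\zeta)\ge c-1$. It has $z$ equations, so $x$ has at most $z$ nonzero coordinates. Consequently
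$$\sum_j\lfloor x_j\rfloor>c-1-z,\qquad|\mathcal R|<\tfrac12+z\max\mathcal S.$$
Both left-hand sides are integers, and the result follows. □

**Theorem 10.** *For two attributes and arbitrary budgets, a randomized polynomial-time algorithm always returns a $t$-close partition. With probability at least $1-2^{-N}$, the partition has at least $\mathrm{OPT}(t)-z$ classes.*

*Proof.* Run BUILD-PARTITION for every $c\le N$, with all sizes permitted. Discard any run that fails to produce a $t$-close partition. Return the partition with the most classes among those remaining and $\{\mathcal M\}$. There are at most $N^2T$ searches, so a polynomially large $\kappa$ makes all of them succeed with the required probability. Apply Proposition 9 with $c=\mathrm{OPT}(t)$. □

The same guarantee holds relative to the best partition that is also $k$-anonymous. Take $\mathcal S=\{k,\dots,N\}$ and merge the remainder into another class, if there is one.

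### 3.3 Tables with Many Distinct Values

Theorem 10 says little when $z$ is comparable to $N$. We now remove the dependence on $z$ by relaxing the budgets.

Put $F_a(i)=\mathcal M_a(i)/N$. Let $s$ be the least positive integer such that
$$\sum_{i=1}^{m_a-1}\operatorname{dist}\big(sF_a(i),\mathbb Z\big)\le t_a(m_a-1)s\qquad(a=1,2).\tag{1}$$
Then $s\le N$, and $s$ depends on the table only through its two marginal distributions.

**Theorem 11.** *For two attributes, $\mathrm{OPT}(t)\le N/s$. An $8t$-close partition with more than $N/(2s)$ classes can be found in deterministic polynomial time.*

*Proof.* The cumulative counts of a class are integers, so the size of every $t$-close class satisfies (1). This proves the first assertion.

For a vector $x\in[0,1]^N$ indexed by rows, let $x_a(i)$ be its sum over the rows with $r_a\le i$. Let $\mathcal P$ consist of the vectors satisfying
$$\lfloor sF_a(i)\rfloor\le x_a(i)\le\lceil sF_a(i)\rceil\qquad(a=1,2;\ 1\le i\le m_a).$$
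Its integer points are classes of size $s$.

Let $f$ be the fractional part of $sF_a(i)$, and put $h=x_a(i)-\lfloor sF_a(i)\rfloor$. At integer points,
$$|x_a(i)-sF_a(i)|=f(1-h)+(1-f)h.$$
Using the right-hand side, extend $\delta_1/t_1+\delta_2/t_2$ to an affine function $\psi$ on $\mathcal P$. If $t_a=0$, omit its term, since (1) then forces $\delta_a=0$ at every integer point. At the constant vector $x^0=(s/N,\dots,s/N)$ we have $h=f$. As $2f(1-f)\le2\min(f,1-f)$, condition (1) gives $\psi(x^0)\le4$.

Let $c=\lfloor N/s\rfloor$. The polytope $c\mathcal P\cap[0,1]^N$ contains $cx^0$. By Theorem 4, we can find an integer point $y$ in it with $\psi(y/c)\le4$, and decompose $y$ into $c$ classes. They are disjoint because $y\le1$, and their average value of $\psi$ is at most 4.

Keep the $\lfloor c/2\rfloor$ classes with the least $\psi$. Each has $\psi\le8$ and is thus $8t$-close. The remaining rows have the same imbalance as the union of the kept classes, and are at least as numerous. They form one more $8t$-close class. Finally, $\lfloor c/2\rfloor+1>N/(2s)$. □

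**Corollary 12.** *Let $\varepsilon,t_1,t_2\in(0,1]$ and $t_{\min}=\min(t_1,t_2)$. In randomized polynomial time, one can find a $(1+\varepsilon)t$-close partition with at least*
$$\mathrm{OPT}(t)-\frac{25}{\varepsilon^2t_1t_2}$$
*classes. If $N\ge250/(\varepsilon t_{\min})^3$, this is at least $(1-\varepsilon)\mathrm{OPT}(t)$.*

*Proof.* Divide domain $a$ into consecutive blocks of $\lfloor\varepsilon t_a(m_a-1)/4\rfloor+1$ indices, the last possibly shorter. There are at most $5/(\varepsilon t_a)$ blocks. Keeping the domain unchanged, replace each row's value by the first index of its block.

Each value moves a ground distance of at most $\varepsilon t_a/4$. By the triangle inequality, $\delta_a$ changes by at most $\varepsilon t_a/2$ for every set of rows. Apply Theorem 10 to the modified table with budgets $(1+\varepsilon/2)t$, and then restore the values. This proves the first assertion.

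For the budgets $t/8$, condition (1) holds at $s=\lceil4/t_{\min}\rceil\le5/t_{\min}$. Theorem 11 therefore gives $\mathrm{OPT}(t)\ge t_{\min}N/10$, which proves the second assertion. □

### 3.4 Optimality of the Additive Error

We use the numerical encoding of three-dimensional matching from Garey and Johnson [8]. As in Woeginger [21], two opposite constraints will enforce an exact sum.

**Theorem 13.** *There is a constant $\gamma_0>0$ such that, for two attributes whose domains may contain unused values, it is NP-hard to distinguish $\mathrm{OPT}(t)=N/4$ from $\mathrm{OPT}(t)<N/4-\gamma_0N$. In particular, guaranteeing $\mathrm{OPT}(t)-\gamma_0z$ classes is NP-hard.*

*Proof.* Take an instance from Theorem 5 with $\mu\le Bn$ triples. By adding an isolated triple if necessary and halving $\gamma$, assume that $\mu$ is odd. Number the elements of each part from 1 to $n$, and put $R=10n$.

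We create four groups of $\mu$ rows, giving each row an integer *score*. For $l=1,2,3$, element $i$ of part $l$ contributes one row of score $R^li$ to group $l$ for each triple containing it. One row of each element is *marked*, and its score is changed by $+1$, $+1$ or $-2$ for $l=1,2,3$, respectively. Each triple $(i_1,i_2,i_3)$ contributes a row of score $-\sum_lR^li_l$ to group 4. The scores of all rows sum to zero.

Call four rows *good* if they come from different groups and their scores sum to zero. This happens exactly when they represent a triple and its three elements, with all or none of those three marked. A perfect matching yields $\mu$ disjoint good sets. Conversely, $\mu-u$ disjoint good sets contain at least $n-u$ marked rows of group 1, and so yield a matching of at least that size.

We next choose values of attribute 1. Within each group, put a row of least score at position 0. Put half of the other rows on each side, with scores nondecreasing outwards. If the score increases by $\Delta$ across the $j$-th gap from the center, give that gap length $\lfloor\mu^2\Delta/(2j-1)\rfloor$.

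Let $\Phi(r)$ be the sum of the distances from row $r$ to the rows of its group. Crossing the $j$-th gap outwards increases $\Phi$ by $2j-1$ times its length. Hence, in group $l$,
$$\Phi(r)=\Lambda_l+\mu^2\operatorname{score}(r)-e(r),\qquad0\le e(r)<\mu^2/4,$$
where $\Lambda_l$ is chosen so that $e=0$ at the center. Put $\Lambda=\sum_l\Lambda_l$. The four least scores have a nonpositive sum, so $\Lambda\ge0$. For one row from each group, $\sum\Phi(r)\le\Lambda$ holds exactly when the scores have a nonpositive sum.

Place the four groups consecutively in the domain, separated by gaps of length $2\Lambda+1$, and set
$$t_1=\frac{\Lambda}{4\mu(m_1-1)}.$$
A class with one row from each group has $\delta_1=\sum\Phi(r)/(4\mu(m_1-1))$. It thus meets this budget exactly when its total score is at most zero. A class that misses a group has a cumulative distribution differing from the table's by at least $1/8$ throughout an adjacent gap. Then $\delta_1\ge(2\Lambda+1)/(8(m_1-1))>t_1$.

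Construct attribute 2 in the same way from the negated scores. Both domains have polynomial size. Every $t$-close class now has at least four rows, and those with exactly four are the good sets.

If a perfect matching exists, $\mathrm{OPT}(t)=\mu=N/4$. Otherwise a $t$-close partition has $g\le\mu-\gamma n$ good sets, and its number of classes is at most
$$g+\frac{4(\mu-g)}5\le\mu-\frac{\gamma n}5\le\frac N4-\frac{\gamma N}{20B}.$$
Take $\gamma_0=\gamma/(21B)$ and recall that $z\le N$. □

## 4 Three or More Sensitive Attributes

The proof of Theorem 10 uses $d=2$ only in the class search. We now show that the restriction cannot be lifted unless NP ⊆ BPP. It suffices to treat $d=3$, since further attributes can repeat an existing one.

### 4.1 Integer Programs as Tables

Consider a system $A\xi=g$, $0\le\xi\le U$, with integer data and positive bounds $U_v$. Assume that every variable occurs in an equation and that some bound equals 1.

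**Definition 14 ($\lambda$-Fold Solution).** For an integer $\lambda\ge1$, a *$\lambda$-fold solution* is an integer vector $\xi$ with $A\xi=\lambda g$ and $0\le\xi\le\lambda U$.

Regard a coefficient $A_{hv}$ as $|A_{hv}|$ signed occurrences of variable $v$ in equation $h$. Index the $n_v$ occurrences of $v$ cyclically by $o$, and put $s_0=\sum_vn_vU_v$. For each occurrence, create two cells:

| Cell | Attribute 1 | Attribute 2 | Multiplicity in $\mathcal E(\xi,\lambda)$ |
|---|---|---|---|
| $(v,o,+)$ | $(v,o)$ | $(v,o)$ | $\xi_v$ |
| $(v,o,-)$ | $(v,o)$ | $(v,o+1)$ | $\lambda U_v-\xi_v$ |

If the occurrence lies in equation $h$, the cell with the same sign as the occurrence has value $h$ in attribute 3. The other cell has a common value $*$. The last column defines an array $\mathcal E(\xi,\lambda)$ that is linear in $(\xi,\lambda)$ and has total $\lambda s_0$.

**Lemma 15.** *Let $\mathcal M=\mathcal E(\xi^*,c)$ for a $c$-fold solution $\xi^*$. Take as domains the values that occur, in any order.*

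1. *For every $\lambda$-fold solution $\xi$, the array $\mathcal E(\xi,\lambda)$ has the same marginal distributions as $\mathcal M$.*
2. *If a class $\mathcal E$ has $\delta_a(\mathcal E)<1/(zs_0|\mathcal E|)$ for all three attributes, then $\mathcal E=\mathcal E(\xi,\lambda)$ for some $\lambda$-fold solution $\xi$.*

*Proof.* In $\mathcal E(\xi,\lambda)$, the value $(v,o)$ has count $\lambda U_v$ in each of the first two attributes. The value $h$ of attribute 3 has count
$$(A\xi)_h+\lambda\sum_{v:A_{hv}<0}|A_{hv}|U_v.\tag{2}$$
For a $\lambda$-fold solution, these counts are $\lambda$ times fixed integers. So is the count of $*$, since the total is $\lambda s_0$. This proves part 1.

In particular, each $\mathcal M_a(i)/N$ is a multiple of $1/s_0$. As $m_a\le z$, a nonzero $\delta_a(\mathcal E)$ is at least $1/(zs_0|\mathcal E|)$. A class as in part 2 therefore has the marginal counts above, with $\lambda=|\mathcal E|/s_0$. This number is an integer because some $U_v=1$.

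The first two marginals give
$$\mathcal E(v,o,+)+\mathcal E(v,o,-)=\lambda U_v=\mathcal E(v,o+1,+)+\mathcal E(v,o,-).$$
Thus all positive cells of $v$ have a common multiplicity $\xi_v\in[0,\lambda U_v]$. By (2), the third marginal gives $A\xi=\lambda g$. □

### 4.2 A System for Graph Coloring

Take a graph with $n$ vertices and at least one edge. By adding isolated vertices, assume that $n$ is sufficiently large. Put $K=n^8$, and choose a prime $q$ with
$$nK+n<q\le2(nK+n).$$
Identify the vertices with distinct elements of $\mathbb F_q$. Let $P$ be the set of remaining field elements, so that $|P|>nK$. The colors are $0,1,2\in\mathbb F_q$.

For each edge $e$, let $\beta$ range over the six proper colorings of its endpoints. For $p\in P$ and $y\in\mathbb F_q$, introduce variables $b_{e,\beta}$, $w_{p,y}$ and $x_{e,\beta,p,y}$, all with upper bound 1. Impose the integer equations
$$\sum_\beta b_{e,\beta}=1,\qquad\sum_yx_{e,\beta,p,y}=b_{e,\beta},\qquad\sum_\beta x_{e,\beta,p,y}=w_{p,y}.\tag{3}$$

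For $1\le j\le K$, define $\sigma_{e,\beta,j}:P\cup e\to\mathbb F_q$ by
$$\sigma_{e,\beta,j}(p)=\sum_yy^jx_{e,\beta,p,y}\quad(p\in P),\qquad\sigma_{e,\beta,j}(v)=\beta(v)^jb_{e,\beta}\quad(v\in e).$$
We require that
$$\sigma_{e,\beta,j}\text{ agrees with a polynomial of degree at most }nj.\tag{4}$$

By interpolation from $nj+1$ points of $P$, each requirement (4) consists of at most $q$ homogeneous linear congruences modulo $q$. Write each with coefficients in $\{0,\dots,q-1\}$. Turn it into an integer equation by setting its left-hand side equal to $q$ times a new *carry* variable, with upper bound $q$. This completes the system.

**Lemma 16.** *Setting every $b$-variable to $q$, every $w$-variable to $6$ and every $x$-variable to $1$ determines a $6q$-fold solution $\xi^0$. If the graph is 3-colorable, $\xi^0$ is a sum of $6q$ one-fold solutions.*

*Proof.* The $6q$-fold form of (3) holds. All functions $\sigma_{e,\beta,j}$ vanish, because $q=0$ in $\mathbb F_q$ and $\sum_yy^j=0$ for $1\le j<q-1$. The carries are therefore nonnegative integers. Each left-hand side is at most $q(|P|q+q)\le q^3$, so each carry is at most $q^2$, within its bound $6q^2$.

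Now let $\chi$ be a proper coloring. There are exactly $q$ polynomials $Q$ of degree at most $n$ that agree with $\chi$ on the vertices. They differ by multiples of $\prod_v(X-v)$, so at any $p\in P$ they take each field value once. For such a $Q$, put
$$b_{e,\beta}=\mathbf 1_{\beta=\chi|_e},\qquad w_{p,y}=\mathbf 1_{y=Q(p)},\qquad x_{e,\beta,p,y}=b_{e,\beta}w_{p,y}.$$
Then (3) holds, and (4) holds with the polynomial $b_{e,\beta}Q^j$. At most $|P|+1\le q$ variables in any congruence are nonzero, so the carries are at most $q$. We have a one-fold solution.

Add these solutions over the six permutations of the colors and the $q$ polynomials for each. Every pair $(e,\beta)$ is realized by exactly one permutation. The sum therefore has $b=q$, $w=6$ and $x=1$ throughout. Its carries agree with those of $\xi^0$ by linearity. □

**Lemma 17.** *If the system has a $\lambda$-fold solution with $1\le\lambda\le K$, the graph is 3-colorable.*

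*Proof.* Fix $(e,\beta)$ and write $b=b_{e,\beta}\le K$. For $p\in P$, let $S(p)$ be the multiset containing each $y$ with multiplicity $x_{e,\beta,p,y}$. For $v\in e$, let $S(v)$ consist of $b$ copies of $\beta(v)$. All these multisets have $b$ elements. By (4), their $j$-th power sums are the values of a polynomial $\sigma_j(X)$ of degree at most $nj$.

Since $b<q$, we may define polynomials $a_0=1,a_1,\dots,a_b$ over $\mathbb F_q$ by Newton's identities,
$$j\,a_j=\sum_{i=1}^j(-1)^{i-1}a_{j-i}\sigma_i.$$
Then $\deg a_j\le nj$, and $a_j(p)$ is the $j$-th elementary symmetric function of $S(p)$. Hence
$$G_{e,\beta}(X,Y)=\sum_{j=0}^b(-1)^ja_j(X)Y^{b-j}$$
is monic of degree $b$ in $Y$, has degree at most $nb$ in $X$, and satisfies
$$G_{e,\beta}(p,Y)=\prod_{y\in S(p)}(Y-y)\qquad(p\in P\cup e).\tag{5}$$

Put $G_e=\prod_\beta G_{e,\beta}$. By (3), it is monic of degree $\lambda$ in $Y$, and its degree in $X$ is at most $n\lambda<|P|$. For every $p\in P$,
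$$G_e(p,Y)=\prod_y(Y-y)^{w_{p,y}},$$
which does not depend on $e$. All the $G_e$ are therefore the same polynomial $G$.

Choose an irreducible factor $H$ of $G$ with positive degree in $Y$. Since $G$ is monic in $Y$, we may take $H$ monic in $Y$. By unique factorization in $\mathbb F_q[X,Y]$, every edge $e$ has a coloring $\beta_e$ such that $H$ divides $G_{e,\beta_e}$.

For $v\in e$, equation (5) shows that the nonconstant polynomial $H(v,Y)$ divides a power of $Y-\beta_e(v)$. Thus $\beta_e(v)$ is its unique root, and does not depend on which edge through $v$ was chosen. The proper edge colorings $\beta_e$ agree at shared vertices and give a proper coloring of the graph. □

### 4.3 The Approximation Gap

**Theorem 18.** *Fix an integer $C\ge1$. Given a table with three attributes and an integer $c\ge z^C$, it is NP-hard to distinguish the following cases:*

*(a) there is a $0$-close partition into $c$ classes of equal size;*

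*(b) every $z^{-5}$-close partition has fewer than $c/z^{1/6}$ classes.*

*Moreover, approximating $\mathrm{OPT}(0)$ within a factor $N^{1/7}$ is NP-hard for three attributes. Both statements hold even if every domain value occurs in the table.*

*Proof.* We reduce from graph 3-colorability [8]. Build the system of Section 4.2. For a positive integer $\rho$, put
$$c=6q\rho,\qquad\mathcal M=\mathcal E(\rho\xi^0,c).$$
Then $N=cs_0$, and $z$ does not depend on $\rho$.

There are $O(n^2Kq)$ carry equations, each contributing $O(q^3)$ to $s_0$. The equations (3) contribute $O(n^2q^2)$. Hence $s_0=O(n^6K^5)$, and for large $n$,
$$z\le2s_0\le K^6,\qquad6qs_0\le K^7.\tag{6}$$
Each occurrence has at least one nonzero cell, and all upper bounds are at most $q$. Thus $s_0\le qz$. Counting the $x$-variables also gives $z\ge q^2$.

If the graph is 3-colorable, Lemma 16 writes $\rho\xi^0$ as a sum of $c$ one-fold solutions. By linearity and Lemma 15, the table splits into $c$ classes of size $s_0$, each $0$-close.

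Suppose that the graph is not 3-colorable, and let $\mathcal E$ be a $z^{-5}$-close class with at most $Ks_0$ rows. Then
$$zs_0|\mathcal E|\le Kq^2z^3<z^5.$$
Lemma 15 produces a $\lambda$-fold solution with $\lambda\le K$, contradicting Lemma 17. Every $z^{-5}$-close class therefore has more than $Ks_0$ rows, and every such partition has fewer than $c/K$ classes.

By (6), taking $\rho=z^C$ proves the first statement, and taking $\rho=1$ proves the second. In both cases the table can be written down in polynomial time. □

**Corollary 19.** *Unless NP ⊆ BPP, there is no constant $C\ge1$ for which a randomized polynomial-time algorithm does the following. Given a three-attribute table and a common budget $t>0$ with $N\ge t^{-C}$, it returns, with probability at least $2/3$, a $Ct$-close partition with at least*
$$\mathrm{OPT}(t)/z^{1/7}-z^C$$
*classes.*

*Proof.* We may take $C$ to be an integer. Apply Theorem 18 with $6C$ in place of $C$, and set $t=z^{-5}/C$. For large $z$, we have $N\ge c\ge z^{6C}\ge t^{-C}$. In case (a), the algorithm returns a $z^{-5}$-close partition with at least $c/z^{1/7}-z^C\ge c/z^{1/6}$ classes. In case (b), no such partition exists. □

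## 5 Conclusions

We studied the problem of forming as many $t$-close classes as possible when each numerical sensitive attribute has its own budget. With two attributes, the optimum can be approached to within the number of distinct sensitive pairs, without exceeding either budget. With three attributes and small budgets, even a polynomial-factor approximation is NP-hard. Partitioning procedures may therefore extend from two attributes to more, as in [1], but guarantees of near-optimality for all budgets cannot, unless NP ⊆ BPP.

Several questions remain. The running time in Theorem 10 is a polynomial of high degree, and a practical method with the same guarantee would be valuable. Theorem 13 uses domains with unused values, and a smaller additive error may be possible when every value occurs. Finally, we have not tried to optimize the exponents in Theorem 18.

## References

[1] R. Bagai, E. Weber, and V. Thammanna Gowda. Data sanitization for t-closeness over multiple numerical sensitive attributes. *Transactions on Data Privacy*, 16:191–210, 2023.

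[2] S. Baum and L. E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, pages 15–23. Springer, 1978.

[3] H. Bennett and C. Peikert. Hardness of the (approximate) shortest vector problem: A simple proof via Reed–Solomon codes. In *Proceedings of APPROX/RANDOM*, 2023.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[5] J. Cao, P. Karras, P. Kalnis, and K.-L. Tan. SABRE: A sensitive attribute bucketization and redistribution framework for t-closeness. *The VLDB Journal*, 20(1):59–81, 2011.

[6] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3):806–821, 2006.

[7] Y. Fang, M. Z. Ashrafi, and S. K. Ng. Privacy beyond single sensitive attribute. In *Proceedings of DEXA*, pages 187–201, 2011.

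[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] P. C. Gilmore and R. E. Gomory. A linear programming approach to the cutting-stock problem. *Operations Research*, 9(6):849–859, 1961.

[10] D. E. Knuth. Two-way rounding. *SIAM Journal on Discrete Mathematics*, 8(2):281–290, 1995.

[11] N. Li, T. Li, and S. Venkatasubramanian. t-closeness: Privacy beyond k-anonymity and l-diversity. In *Proceedings of ICDE*, pages 106–115, 2007.

[12] H. Liang and H. Yuan. On the complexity of t-closeness anonymization and related problems. In *Proceedings of DASFAA*, pages 331–345, 2013.

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

[14] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: A counterexample and some consequences. In *Proceedings of FOCS*, pages 253–262, 2012.

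[15] OpenAI. *Ten Advances in Mathematics and Theoretical Computer Science*, chapter on the closest vector problem. Manuscript, 2026. Cited from memory, for attribution only.

[16] C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *Journal of the ACM*, 29(2):285–309, 1982.

[17] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4(2):133–157, 1994.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] J. Soria-Comas, J. Domingo-Ferrer, D. Sánchez, and S. Martínez. t-closeness through microaggregation: Strict privacy with enhanced utility preservation. *IEEE Transactions on Knowledge and Data Engineering*, 27(11):3098–3110, 2015.

[20] R. Wang, Y. Zhu, T.-S. Chen, and C.-C. Chang. Privacy-preserving algorithms for multiple sensitive attributes satisfying t-closeness. *Journal of Computer Science and Technology*, 33(6):1231–1242, 2018.

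[21] G. J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. *Information Processing Letters*, 64(6):293–297, 1997.
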